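# The price of non-causality in continuous-time system identification with band-limited inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal continuous-time system driven by a band-limited input has a non-causal discrete-time equivalent. We study the non-causal part for all causal systems of finite $H_\infty$ gain, with no assumption on order or stability margin. First, there are stable causal systems whose output samples depend only on future input samples, and we describe all of them. Second, a fixed bank of $n$ anticausal filters reproduces the non-causal part of every system of unit gain with $\ell^2$ error at most $\exp(-\pi\sqrt n+O(\log n))$, and no $n$-dimensional space has a better rate. Third, consider $N$ samples with a full-band white Gaussian input and white Gaussian noise. Around any system with a continuous frequency response, the local minimax mean-square error of the non-causal part is asymptotically that of $(\log N)^2/(4\pi^2)$ free parameters. Knowing the causal part does not lower this cost, and one explicit estimator attains it.

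## I. Introduction

Continuous-time models are almost always estimated from samples, so the user must decide how the input behaves between them [1]. The two classical choices are the zero-order hold and the band-limited assumption [2]. Under the first, a causal system has a causal discrete-time equivalent.

González, Rojas and Hjalmarsson [3] showed that under the second the equivalent is non-causal in general. Two-sided discretizations of one-sided lags had also been studied in econometrics [4]. In [3], the equivalent is estimated with two-sided finite impulse response (FIR) models, regularized by the exponentially decaying kernels of [5], and least squares is proved consistent for a fixed number of coefficients. More recently, closed-form continuous-time kernel estimators have been derived for periodic band-limited inputs [6]. These works leave open which non-causal parts can occur, how they should be modelled, and how much they add to the estimation error.

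In this paper we address these questions for the whole class of stable systems. Our contributions are the following.

- We parameterize all causal stable systems whose band-limited equivalent is strictly anticausal. We also show that the non-causal part of a nonzero system with an integrable impulse response never decays exponentially.
- We construct a filter bank, independent of the system, that approximates every non-causal part at a root-exponential rate. We prove that the exponent is optimal.
- For the sinc-interpolated white input of [3], with Gaussian input and noise, we find the exact local minimax cost of the non-causal part around any system with a continuous frequency response. It equals that of $(\log N)^2/(4\pi^2)$ parameters.
- In the same experiment, we prove that the estimators of [3] have mean-square error at least $N^{-1/2}$, up to logarithms, if the frequency response is continuous and not real at the Nyquist frequency. This holds for all deterministic hyperparameters and all lags up to $N/2$. For stable rational systems, our estimator has total error $O(\log^2N/N)$.

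Several tools come from elsewhere. Once the non-causal part is written as a mixture of real exponentials, an upper bound of order $\log^2(1/\varepsilon)$ on its dimension at accuracy $\varepsilon$ can be obtained from estimates for Hankel matrices [7], as in spectral filtering [8]. A product of two logarithms also governs the transition region of time and band limiting [9]. These results give neither our constant nor a lower bound for causal systems. Our pole placement is the tapered exponential clustering of [10], [11], and the use of Blaschke products follows the theory of widths of analytic functions [12]. The main new step is a conformal gluing of the continuous-time half-plane to the discrete-time disc.

Section II fixes the setting and states the problem. Section III describes the non-causal part, and Section IV treats its estimation. Section V works out two examples, and Section VI concludes. The longer proofs are collected in the Appendix.

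## II. Preliminaries

We take the sampling period as the unit of time. Let $\mathbb C_+$ be the open right half-plane and $\mathbb D$ the open unit disc. Let $\mathcal H$ be the space of bounded holomorphic functions on $\mathbb C_+$ with $G(\bar s)=\overline{G(s)}$, under the supremum norm $\|G\|_\infty$. Its elements are the transfer functions of the real, causal, linear, time-invariant systems of finite $L^2$ gain.

If the impulse response $g_c(t)$ is integrable, then $G\in\mathcal H$ and the frequency response $G(i\omega)$ is continuous. Whenever the frequency response is continuous, $G$ is continuous on the closed half-plane.

The band-limited equivalent of $G\in\mathcal H$ is the real sequence $g\in\ell^2(\mathbb Z)$ given by
$$
g_k=\frac1{2\pi}\int_{-\pi}^{\pi}G(i\omega)e^{i\omega k}\,d\omega. \tag{1}
$$
For integrable $g_c$ this equals $\int_0^\infty g_c(t)\operatorname{sinc}(k-t)\,dt$, which is the definition in [3].

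We write $g_+$ for the causal part (lags $k\ge0$) and $g_-$ for the non-causal part (lags $k<0$). Their generating functions are
$$
G_+(z)=\sum_{k\ge0}g_kz^k,\qquad G_-(z)=\sum_{k\ge1}g_{-k}z^k,
$$
so that
$$
G(i\omega)=G_+(e^{-i\omega})+G_-(e^{i\omega})\quad\text{for almost all }|\omega|<\pi. \tag{2}
$$
The norm $\|\cdot\|$ of a sequence is its $\ell^2$ norm. By Parseval's identity, $\|\hat g-g\|^2$ is the mean squared error of the frequency response over the band. The letters $c,C$ denote positive constants that may change from line to line, and logarithms are natural.

Causality in continuous time gives the following representation.

**Proposition 2.1.** *For $G\in\mathcal H$, let $f(x)=[G(x+i\pi)-G(x-i\pi)]/(2\pi i)$. Then $f$ is holomorphic on $\mathbb C_+$, $|f|\le\|G\|_\infty/\pi$, and*
$$
g_{-k}=(-1)^{k+1}\int_0^\infty f(x)e^{-kx}\,dx,\qquad k\ge1. \tag{3}
$$
*In particular, $|g_{-k}|\le\|G\|_\infty/(\pi k)$. If the frequency response is continuous, then*
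$$
(-1)^{k+1}k\,g_{-k}\to\operatorname{Im}G(i\pi)/\pi\quad\text{as }k\to\infty. \tag{4}
$$

*Proof.* Apply Cauchy's theorem to $G(s)e^{-ks}$ on the rectangle $\epsilon\le\operatorname{Re}s\le1/\epsilon$, $|\operatorname{Im}s|\le\pi$, and let $\epsilon\to0$ by dominated convergence. This gives (3). For (4), note that $f(x)=\operatorname{Im}G(x+i\pi)/\pi$ for $x>0$. ∎

The estimation problem is the one posed in [3], with the input used in the theorems of that paper.

**Problem 2.1.** The system is driven by $u(t)=\sum_{j=1}^Ne_j\operatorname{sinc}(t-j)$. We observe $e=(e_1,\dots,e_N)^\top$ and
$$
y_k=\sum_{j=1}^Ng_{k-j}e_j+v_k,\qquad k=1,\dots,N, \tag{5}
$$
where $e_j\sim\mathcal N(0,\lambda^2)$ and $v_k\sim\mathcal N(0,\sigma^2)$ are all independent, and $\lambda,\sigma>0$. How accurately can $g_-$, and with it $g$, be estimated?

We abbreviate (5) as $y=Ug+v$, and set $e_j=0$ for $j\notin\{1,\dots,N\}$.

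**Remark 2.1.** In this experiment, one unknown FIR coefficient costs asymptotically $\sigma^2/(\lambda^2N)$ in mean-square error. This is the unit in which we count parameters.

## III. Structure of the non-causal part

The results of this section are deterministic and do not depend on the input.

### A. Strictly anticausal equivalents

Suppose that $g_+=0$. By (2), a function on the half-plane and a function on the disc then agree along the band. Together they define one function on the surface obtained by gluing the two domains there. This surface has an explicit coordinate. Define
$$
\psi(\zeta)=2\zeta+\operatorname{Log}\frac{\zeta-1}{\zeta+1},\qquad
\chi(\zeta)=e^{2\zeta}\,\frac{\zeta-1}{\zeta+1},\qquad
\Omega=\mathbb C_+\cup\{|\operatorname{Im}s|<\pi\}. \tag{6}
$$
The function $\chi=e^\psi$ also occurs, for an unrelated purpose, in free probability [13].

**Lemma 3.1.** *The function $\psi$ maps $\mathbb C_+\setminus(0,1]$ conformally onto $\Omega$, and its inverse $Z$ extends continuously to $\overline\Omega$. The function $Z_0(z)=Z(\operatorname{Log}z)$ extends to a holomorphic map $\mathbb D\to\mathbb C_+$ with $Z_0(0)=1$. Moreover, $Z_0(\chi(\zeta))=\zeta$ whenever $\zeta\in\mathbb C_+$ and $|\chi(\zeta)|<1$.*

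**Theorem 3.2.**

*(a) Let $F\in\mathcal H$ with $F(1)=0$. Then the system $G(s)=F(Z(s))$, $s\in\mathbb C_+$, belongs to $\mathcal H$ and satisfies*
$$
g_+=0,\qquad G_-=F\circ Z_0,\qquad\|G\|_\infty=\|F\|_\infty.
$$
*If $F$ is rational and $F(\infty)=0$, then $G$ has an integrable impulse response.*

*(b) Every $G\in\mathcal H$ splits as*
$$
G(s)=G_+(e^{-s})+F(Z(s)),\qquad s\in\mathbb C_+, \tag{7}
$$
*where $F$ is holomorphic on $\mathbb C_+$ and $F\circ Z_0=G_-$. If $g_+=0$, then $F$ is bounded. Thus (a) lists all systems with a strictly anticausal equivalent.*

The two halves of the equivalent therefore play very different roles.

**Corollary 3.3.**

*(a) Take any real causal discrete-time filter with a bounded frequency response, and any real numbers $a_1,\dots,a_m$. Some $G\in\mathcal H$ has this filter as its causal part and satisfies $g_{-k}=a_k$ for $1\le k\le m$.*

*(b) If $G$ has an integrable impulse response and $g_-$ decays exponentially, then $G=0$. In particular, among such systems, $g_-$ alone determines $G$.*

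### B. A universal filter bank

By (4), when $\operatorname{Im}G(i\pi)\ne0$, a model with $n$ non-causal taps leaves an error of order $n^{-1/2}$. A different basis does much better. For $n\ge2$, let
$$
K=\lceil\pi\sqrt n\,\rceil,\qquad x_j=\exp\!\Big(2\pi\big(\sqrt{j-1/2}-\sqrt n\big)\Big),\quad j=1,\dots,n. \tag{8}
$$
Let $\mathcal B_n$ be spanned by the unit pulses at lags $-1,\dots,-K$ and by the $n$ sequences with value $(-e^{-x_j})^k$ at lag $-k$, $k\ge1$. Each of the latter is a stable first-order filter run backwards in time.

**Theorem 3.4.**

*(a) For every $n\ge2$ and every $G\in\mathcal H$,*
$$
\operatorname{dist}(g_-,\mathcal B_n)\le64\,n^{3/4}e^{-\pi\sqrt n}\,\|G\|_\infty. \tag{9}
$$

*(b) For every $n\ge16$ there is a subspace $\mathcal V_n\subset\mathcal H$ of dimension $n-1$ whose elements have integrable impulse responses and satisfy*
$$
g_+=0,\qquad\|G\|_\infty\le Cn^{7/4}e^{\pi\sqrt n}\,\|g_-\|, \tag{10}
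$$
*with an absolute constant $C$.*

*(c) With the infimum taken over linear subspaces of $\ell^2$,*
$$
\inf_{\dim\mathcal S\le n}\ \sup_{\|G\|_\infty\le1}\operatorname{dist}(g_-,\mathcal S)=\exp\big(-\pi\sqrt n+O(\log n)\big).
$$

**Remark 3.1.** The approximation in (9) is explicit. It keeps $g_{-1},\dots,g_{-K}$ and, for $k>K$, replaces $g_{-k}$ by
$$
-\sum_{j=1}^n\frac{x_j\operatorname{Im}G(x_j+i\pi)}{\sqrt{j-1/2}}\,(-e^{-x_j})^k.
$$

## IV. Non-parametric frequency response estimation

In this section we solve Problem 2.1. The answer is expressed through
$$
\nu_N=\frac{(\log N)^2}{4\pi^2}.
$$

### A. Filter-bank estimator

For large $N$, put
$$
M=\Big\lfloor\frac N{\log N}\Big\rfloor,\qquad p=\lceil\log N\rceil,\qquad n=\Big\lceil\frac{(\log N+2\log\log N)^2}{4\pi^2}\Big\rceil.
$$
The causal part may be given any linear model structure, such as an FIR or Laguerre model. Formally, let $\mathcal W$ be a deterministic space of sequences supported on the lags $0,\dots,M$, and let $m=\dim\mathcal W\ge0$. Both may depend on $N$. Let $\Pi$ be the orthogonal projection onto the sum of $\mathcal W$ and the truncation of $\mathcal B_n$ to lags $k\ge-M$.

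For $z\in\mathbb R^N$, define the normalized correlation with the input by
$$
(\mathcal Rz)_k=\frac1{\lambda^2(N-|k|)}\sum_{t=1}^Nz_te_{t-k},\qquad|k|\le M,
$$
and set it to zero at the other lags.

We also need a pilot estimate that can follow the jump of the frequency response at the Nyquist frequency. Let $d_k=(-1)^k/k$ for $k\neq0$, and $d_0=0$. This sequence has frequency response $i\omega$ on $(-\pi,\pi)$. Let $\mathcal F$ be the Fejér operator, which multiplies lag $k$ by $(1-|k|/p)_+$. Set
$$
\Lambda b=\beta(b)\,d+\mathcal F\big(b-\beta(b)\,d\big),\qquad\beta(b)=(-1)^{p+1}p\,b_{-p}. \tag{11}
$$
The estimator is
$$
\tilde g=\Lambda\mathcal Ry,\qquad\hat g=\Pi\big[\tilde g+\mathcal R(y-U\tilde g)\big]. \tag{12}
$$
It uses no knowledge of the system, its gain, or $\sigma$.

**Theorem 4.1.** *Consider Problem 2.1. Let $G^0\in\mathcal H$ have a continuous frequency response, and let $r\ge0$. As $N\to\infty$, uniformly over $\mathcal W$ and over $G\in\mathcal H$ with $\|G-G^0\|_\infty\le r$,*
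$$
\mathbb E\|\hat g_--g_-\|^2\le\Big(\frac{\sigma^2}{\lambda^2}+32r^2+o(1)\Big)\frac{\nu_N}N, \tag{13}
$$
$$
\mathbb E\|\hat g-g\|^2\le\operatorname{dist}(g_+,\mathcal W)^2+\Big(\frac{\sigma^2}{\lambda^2}+32r^2+o(1)\Big)\frac{m+\nu_N}N. \tag{14}
$$

The matching lower bound holds in every neighbourhood of every system.

**Theorem 4.2.** *Consider Problem 2.1. Let $G^0\in\mathcal H$ and $r>0$, and let $\mathcal W$ be supported on the lags $0\le k\le\sqrt N/\log N$. Let $\mathcal G$ be the set of $G\in\mathcal H$ with $\|G-G^0\|_\infty\le r$ and $g_+-g^0_+\in\mathcal W$. Then, with the infimum over all estimators,*
$$
\inf_{\hat g}\ \sup_{G\in\mathcal G}\mathbb E\|\hat g-g\|^2\ge\Big(\frac{\sigma^2}{\lambda^2}-o(1)\Big)\frac{m+\nu_N}N. \tag{15}
$$
*For $\mathcal W=\{0\}$, the causal part is known. In this case (15) holds for the loss $\|\hat g_--g_-\|^2$, even if $G-G^0$ is required to have an integrable impulse response.*

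The two theorems together give the price of non-causality.

**Corollary 4.3.** *Let $G^0\in\mathcal H$ have a continuous frequency response. Let $R_N(r)$ be the minimax value of $\mathbb E\|\hat g_--g_-\|^2$ in Problem 2.1 over the ball $\|G-G^0\|_\infty\le r$. For every $r>0$,*
$$
\frac{\sigma^2}{\lambda^2}\le\liminf_{N\to\infty}\frac{4\pi^2N\,R_N(r)}{(\log N)^2}\le\limsup_{N\to\infty}\frac{4\pi^2N\,R_N(r)}{(\log N)^2}\le\frac{\sigma^2}{\lambda^2}+32r^2.
$$

**Remark 4.1.** The rate $\log^2N/N$ is exact on each of these balls, including the unit ball of $\mathcal H$. The constant is exact in the local limit $r\to0$, and it does not depend on $G^0$. With $G^0=0$, (14) and (15) also show that the cost is additive: a causal model with $m$ parameters, supported as in Theorem 4.2, behaves like one with $m+\nu_N$ parameters.

### B. Non-causal FIR estimators

We now compare with the estimators of [3]. Let $\Phi$ be the restriction of $U$ to a window of lags. The regularized estimate is
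$$
\hat g^{\mathrm{FIR}}=P\Phi^\top(\Phi P\Phi^\top+\gamma I)^{-1}y,\qquad\gamma>0, \tag{16}
$$
extended by zero outside the window. Let $b_k=\lambda_{nc}^{-2k}$ for $k<0$ and $b_k=\lambda_c^{2k}$ for $k\ge0$, where $0\le\lambda_{nc},\lambda_c<1$. The tuned/correlated kernel ($q=0$) and the stable spline kernel ($q=1$) of [3], [5] can be written as
$$
P_{kl}=\alpha\int_0^{\min(b_k,b_l)}(b_k-t)^q(b_l-t)^q\,dt,\qquad\alpha>0. \tag{17}
$$

**Proposition 4.4.** *Consider Problem 2.1. Let $G\in\mathcal H$ have a continuous frequency response with $\operatorname{Im}G(i\pi)\ne0$. There is $c=c(G,\sigma,\lambda)>0$ such that, for all large $N$,*
$$
\mathbb E\|\hat g^{\mathrm{FIR}}-g\|^2\ge c\,N^{-1/2}(\log N)^{-3/2}.
$$
*This holds for both kernels, every deterministic window within $|k|\le N/2$, and all deterministic $\alpha,\gamma,\lambda_{nc},\lambda_c$, even if they are chosen with knowledge of $G$ and $N$.*

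The proposition does not cover hyperparameters chosen from the same data, or continuous-time kernels such as those of [6].

## V. Two examples

### A. A causal system that appears to predict its input

By Theorem 3.2,
$$
G(s)=\frac{2\,(Z(s)-1)}{(Z(s)+1)^2}
$$
is causal and has an integrable impulse response. Yet $g_k=0$ for all $k\ge0$. Since $\chi'(1)=e^2/2$, its first non-causal coefficient is $g_{-1}=e^{-2}$.

Drive this system with a stationary band-limited input whose samples $u_k$ are white with variance $\lambda^2$. Add independent stationary noise with spectrum $\lambda^2(5-|G(i\omega)|^2)$ on the band, which is positive because $|G|\le2$. Then $y_k$ is uncorrelated with all past samples of both $u$ and $y$, while $\mathbb E\,u_{k+1}y_k=\lambda^2e^{-2}$. Linear Granger causality therefore runs only from the output to the input. Reversals caused by downsampling have been exhibited numerically in [14]. Here the reversal is exact and involves no aliasing.

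### B. Rational systems

Let $G\in\mathcal H$ be rational. Then $G(i\omega)$ is analytic near $[-\pi,\pi]$. By Bernstein's theorem, real polynomials in $i\omega$ of degree less than $m$ approximate it on the band with an error exponentially small in $m$. Integration by parts in (1) also gives $g_k=O(1/|k|)$.

Take $m=\lceil(\log N)^{3/2}\rceil$. Let $\mathcal W$ be spanned by the sequences with frequency responses $(i\omega)^j$, $0\le j<m$, restricted to the lags $0,\dots,M$. Then $\operatorname{dist}(g_+,\mathcal W)^2=O(1/M)=O(\log N/N)$, and (14) with $r=0$ gives
$$
\mathbb E\|\hat g-g\|^2=O(\log^2N/N).
$$
We do not claim that this is optimal for a fixed rational system. It is, however, polynomially smaller than the lower bound of Proposition 4.4, which applies to both second-order test systems of [3].

## VI. Conclusions

The non-causal part of a band-limited equivalent cannot in general be inferred from the causal part. For a nonzero system with an integrable impulse response, it also never decays exponentially. Nevertheless, for all systems of bounded gain it lies close to one explicit space of small dimension. With a full-band white Gaussian input and white Gaussian noise, its local minimax cost around any system with a continuous frequency response is that of $(\log N)^2/(4\pi^2)$ parameters. We have not determined the exact constant on a ball of fixed radius, or the cost for coloured inputs and inputs with a guard band.

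## Appendix

### Proof of Lemma 3.1

The polygon $\Omega\cap\{\operatorname{Im}s>0\}$ has three vertices: $i\pi$ with angle $3\pi/2$, the left end of the strip with angle $0$, and the point at infinity of the quadrant. Consider the conformal map from the upper half $\xi$-plane onto this polygon that sends $0,1,\infty$ to these vertices. By the Schwarz–Christoffel formula [15], its derivative is proportional to $\xi^{1/2}/(\xi-1)$.

Put $\xi=\zeta^2$, with $\zeta$ in the first quadrant. Since $\psi'(\zeta)=2\zeta^2/(\zeta^2-1)$, we have $d\psi/d\xi=\xi^{1/2}/(\xi-1)$. So the two maps differ by an affine transformation. This transformation is the identity, because $\psi$ maps $(1,\infty)$ increasingly onto $\mathbb R$ and has boundary value $i\pi$ at $0$. Reflection in $(1,\infty)$ proves the first claim. Continuity of $Z$ follows from the boundary correspondence for polygons.

For $0<\zeta<1$, the boundary values of $\psi$ from above and below are $\log|\chi(\zeta)|\pm i\pi$, and $\log|\chi(\zeta)|$ decreases from $0$ to $-\infty$. Hence $Z(x+i\pi)=Z(x-i\pi)\in(0,1)$ for $x<0$, and $Z(s)\to1$ as $\operatorname{Re}s\to-\infty$. Thus $Z_0$ is continuous on $\mathbb D$ and holomorphic off $(-1,0]$. By Morera's theorem it is holomorphic on $\mathbb D$.

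Finally, let $\zeta\in\mathbb C_+\setminus(0,1]$ with $|\chi(\zeta)|<1$. Then $\psi(\zeta)$ is a point of $\Omega$ with negative real part, so it equals $\operatorname{Log}\chi(\zeta)$. This gives $Z_0(\chi(\zeta))=\zeta$, and the identity extends to $(0,1]$ by continuity. ∎

### Proof of Theorem 3.2

(a) Since $Z$ commutes with conjugation, $G\in\mathcal H$. For $|\omega|<\pi$, the point $i\omega$ is interior to $\Omega$. Hence $G(i\omega)$ is the boundary value at $e^{i\omega}$ of $F\circ Z_0$, which is bounded and holomorphic on $\mathbb D$ and vanishes at $0$. Comparison with (2) gives $g_+=0$ and $G_-=F\circ Z_0$.

It follows that $|F\circ Z_0|\le\|G\|_\infty$ on $\mathbb D$. The sets $Z(\mathbb C_+)$, $Z(i(-\pi,\pi))$ and $Z_0(\mathbb D)$ cover $\mathbb C_+$, so $\|F\|_\infty=\|G\|_\infty$.

Now let $F$ be rational with $F(\infty)=0$. We have $Z'=(Z^2-1)/(2Z^2)$, and $Z(s)\sim s/2$ as $s\to\infty$ in $\overline{\mathbb C}_+$. Near $\zeta=0$ we have $\psi(\zeta)\mp i\pi\sim-\frac23\zeta^3$. Therefore $G(s)=O(1/|s|)$, so that $g_c\in L^2(0,\infty)$. The function $G(i\omega)$ is continuous, and its derivative is $O(|\omega\mp\pi|^{-2/3})$ near $\pm\pi$ and $O(\omega^{-2})$ at infinity. This derivative lies in $L^{4/3}$, so $t\,g_c(t)\in L^4$ by the Hausdorff–Young inequality. Hölder's inequality on $(0,1)$ and on $(1,\infty)$ gives $g_c\in L^1$.

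(b) Consider $G(s)-G_+(e^{-s})$ on $\mathbb C_+$, and $G_-(e^s)$ on the half-strip $\Omega\cap\{\operatorname{Re}s<0\}$. By (2) they have the same boundary values on $i(-\pi,\pi)$, attained in $L^2$. By Morera's theorem they form one holomorphic function $H$ on $\Omega$.

Put $F=H\circ\psi$. Near the slit $(0,1]$ we have $|\chi|<1$ and $F=G_-\circ\chi$, so $F$ extends holomorphically to $\mathbb C_+$. This proves (7) and $F\circ Z_0=G_-$. If $g_+=0$, then $G_-\in H^2(\mathbb D)$ has bounded boundary values, so it is bounded. Hence $H$ and $F$ are bounded. ∎

### Proof of Corollary 3.3

(a) The function $w(z)=(Z_0(z)-1)/(Z_0(z)+1)$ has a simple zero at $0$ and real Taylor coefficients. So there is a real polynomial $Q$ with $Q(w(z))=\sum_{k=1}^ma_kz^k+O(z^{m+1})$. Apply Theorem 3.2(a) to $F(\zeta)=Q((\zeta-1)/(\zeta+1))$. Then add the system $\sum_{k\ge0}c_ke^{-ks}\in\mathcal H$, where $(c_k)$ is the given filter.

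(b) If $G_-$ is holomorphic for $|z|<e^\eta$ with $\eta>0$, the identity theorem gives $H(s)=G_-(e^s)$ on $\Omega\cap\{\operatorname{Re}s<\eta\}$. Then $G(s)=G_+(e^{-s})+G_-(e^s)$ is $2\pi i$-periodic on $0<\operatorname{Re}s<\eta$. The Riemann–Lebesgue lemma forces $G=0$. The last claim follows by taking differences. ∎

### Proof of Theorem 3.4(a)

Assume $\|G\|_\infty=1$. Put $Y=2\pi\sqrt n$ and $\varepsilon=e^{-Y/2}$, so that $K\ge Y/2$. The first $K$ lags can be matched exactly. By (3), it suffices to approximate the $\ell^2$-valued integral
$$
\int_0^\infty f(x)\kappa(x)\,dx,\qquad\kappa(x)=(e^{-kx})_{k>K},
$$
by a real combination of the $\kappa(x_j)$. On $\mathbb C_+$ we have $|f|\le1/\pi$ and
$$
\|\kappa(x)\|\le e^{-K\operatorname{Re}x}(2\operatorname{Re}x)^{-1/2}.
$$
The ranges $x<e^{-Y}$ and $x>1$ therefore contribute at most $(\sqrt2+1)\varepsilon/\pi\le\varepsilon$ in norm.

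On the remaining range substitute $x=e^{w-Y}$. The integral becomes $\int_0^YH(w)\,dw$, where now $H(w)=xf(x)\kappa(x)$. This function is holomorphic for $|\operatorname{Im}w|<\pi/2$. Let $\theta=\pi/2-n^{-1/2}$. For $w=a+ib$ with $|b|\le\theta$ we have $2\cos b\ge n^{-1/2}$, so
$$
\|H(w)\|\le\pi^{-1}n^{1/4}\varepsilon\,\exp\big(a/2-K|x|\cos b\big). \tag{18}
$$

Let $E(w)=e^{iw^2/(2\pi)}$. In the rectangle $[0,Y]\times[-\theta,\theta]$, the zeros of $1+E$ are $w_j=2\pi\sqrt{j-1/2}$, $j=1,\dots,n$. They correspond to the points $x_j$, and $E'(w_j)=-iw_j/\pi$.

Let $\Gamma_+$ and $\Gamma_-$ run from $0$ to $Y$ along the upper and lower halves of the boundary of the rectangle. Move the integral to $\Gamma_+$ and write $1=\frac E{1+E}+\frac1{1+E}$. Moving the second term to $\Gamma_-$ by the residue theorem gives
$$
\int_0^YH\,dw-\sum_{j=1}^n\frac{2\pi^2}{w_j}H(w_j)=\int_{\Gamma_+}\frac{HE}{1+E}\,dw+\int_{\Gamma_-}\frac H{1+E}\,dw. \tag{19}
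$$
The two integrals on the right are complex conjugates, so we estimate the first.

We have $|E|=e^{-ab/\pi}$ and $\arg E=(a^2-b^2)/(2\pi)$. On the vertical sides of $\Gamma_+$, and on its top side for $a\le\pi$, this gives $\operatorname{Re}E\ge0$. On the rest of the top side, $|E|\le e^{-\theta}<1/2$. Thus $|1+E|\ge1/2$ on $\Gamma_+$. By (18), the integrand has norm at most
$$
\frac2\pi\,n^{1/4}\varepsilon\,\exp\Big(\frac a2\Big(1-\frac{2b}\pi\Big)-K|x|\cos b\Big).
$$
The exponent is at most $0$ on the left side. It is at most $Y/(\pi\sqrt n)=2$ on the top. It is at most $0$ on the right side, because there $|x|=1$, $a/2\le K$ and $\cos b\ge1-2b/\pi$.

The total error is therefore at most
$$
\varepsilon+\frac4\pi\,n^{1/4}\varepsilon\,\big(\pi+2\pi e^2\sqrt n\big)\le64\,n^{3/4}\varepsilon.
$$
The sum in (19) gives the formula in Remark 3.1. ∎

### Proof of Theorem 3.4(b) and (c)

All constants in this proof are absolute. Put
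$$
\delta=n^{-1/2}\le\tfrac14,\qquad b=\tfrac{2\pi}3,\qquad\rho=\delta^2e^{-b\sqrt n},\qquad\zeta_j=\rho\,e^{b\sqrt j}\quad(j=1,\dots,n).
$$
Let $\mathcal V_n$ consist of the systems $F\circ Z$ with
$$
F(\zeta)=\frac{Q(\zeta)}{\prod_{j=1}^n(\zeta+\zeta_j)},
$$
where $Q$ is a real polynomial of degree less than $n$ and $Q(1)=0$. By Theorem 3.2(a), only the inequality in (10) remains to be proved.

Let $\theta=\pi/6-\delta$ and define
$$
\Sigma=\{\rho\le|\zeta|\le\delta,\ |\arg\zeta|\le\theta\},\qquad B(\zeta)=\prod_{j=1}^n\frac{\zeta-\zeta_j}{\zeta+\zeta_j}.
$$
All the $\zeta_j$ lie in the interior of $\Sigma$.

*Step 1: an upper bound for $|F|$ on $\Sigma$.* On $\Sigma$ we have $\operatorname{Re}\zeta^3\ge|\zeta|^3\sin3\delta\ge\delta|\zeta|^3$ and $|\zeta|^2\le\delta/4$. Hence
$$
\log|\chi(\zeta)|=-2\operatorname{Re}\Big(\frac{\zeta^3}3+\frac{\zeta^5}5+\cdots\Big)\le-\frac{\delta|\zeta|^3}2,
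$$
and so $1-|\chi(\zeta)|^2\ge\delta|\zeta|^3/2$. By Lemma 3.1, $F(\zeta)=G_-(\chi(\zeta))$. The Cauchy–Schwarz inequality then yields
$$
|F(\zeta)|\le\sqrt2\,\delta^{-1/2}|\zeta|^{-3/2}\|g_-\|,\qquad\zeta\in\Sigma. \tag{20}
$$

*Step 2: a lower bound for $|B|$ on $\partial\Sigma$.* With $\eta=\log(|\zeta|/\rho)$, we claim that
$$
-\log|B(\zeta)|\le\tfrac32\eta+C,\qquad\zeta\in\partial\Sigma. \tag{21}
$$
On the inner arc, the left side is at most $\sum_{j\ge1}\log\coth(b\sqrt j/2)<\infty$. On the outer arc, since $\zeta_j\le\delta^2$, it is at most $n\log\frac{1+\delta}{1-\delta}\le\pi\sqrt n\le\frac32\eta$.

On the two straight sides it equals $\sum_jh(\eta-b\sqrt j)$, where
$$
h(t)=\frac12\log\frac{\cosh t+\cos\theta}{\cosh t-\cos\theta}.
$$
This function is positive, even, and decreasing in $|t|$. Since $\theta\ge1/4$, both $h(0)$ and $\int|t|h(t)\,dt$ are bounded by absolute constants. Moreover, $\int_{\mathbb R}h=\pi(\pi/2-\theta)$, because this integral vanishes at $\theta=\pi/2$ and has $\theta$-derivative $-\pi$.

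Comparing the unimodal sum with an integral gives
$$
\sum_jh(\eta-b\sqrt j)\le2h(0)+\frac2{b^2}\int_0^\infty t\,h(\eta-t)\,dt\le\Big(\frac32+\frac{9\delta}{2\pi}\Big)\eta+C.
$$
Since $0\le\eta\le b\sqrt n+\log\sqrt n$, the product $\delta\eta$ is bounded. This proves (21).

*Step 3: the maximum principle.* By (20) and (21), on $\partial\Sigma$ we have
$$
|F/B|\le C\delta^{-1/2}\rho^{-3/2}\|g_-\|=Cn^{7/4}e^{\pi\sqrt n}\|g_-\|.
$$
The rational function $F/B=Q/\prod_j(\zeta-\zeta_j)$ has all its poles in the interior of $\Sigma$ and vanishes at infinity. So the same bound holds outside $\Sigma$. In particular it holds on the imaginary axis, where $|B|=1$. This proves (10).

For (c), the upper bound follows from (a) with $n'=\lfloor(\sqrt n-2)^2\rfloor$ in place of $n$, since $\dim\mathcal B_{n'}\le n$. For the lower bound, let $\dim\mathcal S\le n$. The space $\mathcal V_{n+2}$ has dimension $n+1$, so it contains a system of unit gain with $g_-\perp\mathcal S$. Now apply (10). ∎

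### Proof of Theorem 4.1

For a sequence $b$, let $T(b)=(b_{t-j})_{t,j=1}^N$, so that $Ub=T(b)e$. Let $\|b\|_*$ be the essential supremum of the modulus of its frequency response. Then $\|T(b)\|\le\|b\|_*$.

*Step 1: second moments.* Let $\varphi$ be a unit vector supported on $|k|\le M$, and put $\varphi'_k=\varphi_k/(N-|k|)$ on these lags and zero elsewhere. Then
$$
\langle\varphi,\mathcal Rz\rangle=\lambda^{-2}z^\top T(\varphi')e,\qquad\|T(\varphi')\|_F^2\le\frac1{N-M}.
$$
For deterministic $b$, the quadratic form $\langle\varphi,\mathcal RUb\rangle$ has mean $\operatorname{tr}T(b)^\top T(\varphi')=\langle\varphi,b\rangle$. Its variance is at most $2\|T(b)^\top T(\varphi')\|_F^2$.

Let $D=\operatorname{rank}\Pi$ and $\mathcal Q=\Pi(\mathcal RU-I)$. Summing over an orthonormal basis of the range of $\Pi$ gives
$$
\mathbb E\|\Pi\mathcal Rv\|^2\le\frac{\sigma^2D}{\lambda^2(N-M)},\qquad\mathbb E\|\mathcal Qb\|^2\le\frac{2D\|b\|_*^2}{N-M}. \tag{22}
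$$

*Step 2: bias of the pilot.* By (11), $b-\Lambda b=(I-\mathcal F)(b-\beta(b)d)$. The operator $\mathcal F$ is a contraction for $\|\cdot\|_*$, and $\|d\|_*=\pi$. For $b=g-g^0$, Proposition 2.1 gives $|\beta(b)|\le r/\pi$, so $\|b-\Lambda b\|_*\le4r$.

By (4), $\beta(g^0)\to\beta_0=\operatorname{Im}G^0(i\pi)/\pi$. The continuous function $G^0(i\omega)-i\beta_0\omega$ takes equal values at $\omega=\pm\pi$. Fejér's theorem therefore gives $\|g^0-\Lambda g^0\|_*\to0$. Thus
$$
\|g-\Lambda g\|_*\le4r+o(1). \tag{23}
$$

*Step 3: stochastic error.* From (12),
$$
\hat g-\Pi g=\Pi\mathcal Rv+\mathcal Q(g-\Lambda g)-\mathcal Q(\tilde g-\Lambda g).
$$
The first two terms are uncorrelated, since $v$ is centred and independent of $e$. By (22) and (23), their sum has mean square at most $(\sigma^2/\lambda^2+32r^2+o(1))D/N$.

For the last term, let $\mathbf 1_k$ be the unit pulse at lag $k$. Then
$$
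\mathcal Q(\tilde g-\Lambda g)=\sum_{|k|\le p}\xi_k\,\mathcal Q\Lambda\mathbf 1_k,\qquad\xi_k=(\mathcal Ry)_k-g_k.
$$
Step 1 gives $\mathbb E\xi_k^2=O(1/N)$, and (11) gives $\|\Lambda\mathbf 1_k\|_*\le1+2\pi p$.

A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^4}\le3\|X\|_{L^2}$ [16, Thm. 5.10]. Minkowski's inequality extends this to Euclidean norms of vectors of such polynomials. By the Cauchy–Schwarz inequality and (22), the last term has root mean square $O(p^2N^{-1/2})\sqrt{D/N}$, which is negligible. Hence
$$
\mathbb E\|\hat g-\Pi g\|^2\le\Big(\frac{\sigma^2}{\lambda^2}+32r^2+o(1)\Big)\frac DN. \tag{24}
$$

*Step 4: approximation error.* By (9), Proposition 2.1 and the choice of $n$ and $M$,
$$
\|g_--\Pi g_-\|^2\le\Big(64^2n^{3/2}e^{-2\pi\sqrt n}+\frac1{\pi^2M}\Big)\|G\|_\infty^2=O\Big(\frac{\log N}N\Big)=o\Big(\frac{\nu_N}N\Big).
$$
Also, $D\le m+n+K=m+(1+o(1))\nu_N$. Pythagoras' theorem and (24) give (14). The estimate $\hat g_-$ does not depend on $\mathcal W$, so the same two bounds with $\mathcal W=\{0\}$ give (13). ∎

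### Proof of Theorem 4.2

Put
$$
\tau=\sqrt{\frac{\log N}N},\qquad n=\Big\lfloor\frac{(\log N-12\log\log N)^2}{4\pi^2}\Big\rfloor,\qquad D=m+n-1.
$$
Choose orthonormal sequences $\varphi_1,\dots,\varphi_D$ as follows. The first $m$ span $\mathcal W$, and they are the equivalents of the systems $\Delta_j(s)=\sum_k(\varphi_j)_ke^{-ks}$. The others are the equivalents of systems $\Delta_j\in\mathcal V_n$. For $\vartheta\in[-\tau,\tau]^D$, let $G_\vartheta=G^0+\sum_j\vartheta_j\Delta_j$.

The space $\mathcal W$ uses $L\le1+\sqrt N/\log N$ lags. The sum of the first $m$ terms therefore has gain at most $\sqrt{Lm}\,\tau\le L\tau=o(1)$. By (10), the sum of the others has gain at most $Cn^{9/4}e^{\pi\sqrt n}\tau=O(1/\log N)$. So every $G_\vartheta$ lies in $\mathcal G$ for large $N$.

Give the $\vartheta_j$ independent priors with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$. The Fisher information of $(e,y)$ about $\vartheta_j$ is
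$$
\sigma^{-2}\,\mathbb E\|U\varphi_j\|^2\le\lambda^2N/\sigma^2.
$$
The van Trees inequality [17] bounds the Bayes mean-square error of a scalar parameter below by the reciprocal of the sum of these two informations. Apply it to each $\vartheta_j$, conditionally on the others, with the estimate $\langle\hat g-g^0,\varphi_j\rangle$. By Bessel's inequality, the Bayes risk of any $\hat g$ is at least
$$
\frac D{\lambda^2N/\sigma^2+\pi^2N/\log N}.
$$
Since $n=(1-o(1))\nu_N$, this proves (15). If $m=0$, all the $\varphi_j$ are supported on negative lags and all the $\Delta_j$ have integrable impulse responses. This gives the last claim. ∎

### Proof of Proposition 4.4

We have $\|U\|\le\sup_\omega|\sum_je_je^{-i\omega j}|$. By the Salem–Zygmund bound [18], the event $\mathcal A=\{\|U\|^2\le L\}$, where $L=C\lambda^2N\log N$, has probability tending to one for a suitable absolute $C$. Let $\mathcal E$ be the span of the eigenvectors of $P$ with eigenvalues greater than $\gamma/L$. Let $J=\dim\mathcal E$, and let $\Pi_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$. Write (16) as $Sy$.

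*Step 1: bias.* The conditional mean $\bar g=SUg$ given $e$ satisfies $\gamma\bar g=P\Phi^\top U(g-\bar g)$. On $\mathcal A$ it follows that $\operatorname{dist}(\bar g,\mathcal E)\le\|g-\bar g\|$, and hence
$$
\operatorname{dist}(g,\mathcal E)\le2\|g-\bar g\|.
$$

Order the lags by $b_k$, breaking ties so that the negative lags keep their natural order. The kernel $\mathbf 1\{t<b\}$ is totally nonnegative, and (17) is obtained by composing it with itself and its transpose. By the Cauchy–Binet formula, $P$ is totally nonnegative.

We use two facts from [19]. For a strictly totally positive matrix, every combination of the leading $J$ eigenvectors has at most $J-1$ sign changes. Also, such matrices are dense among the totally nonnegative ones. The eigenvalues that define $\mathcal E$ are separated from the others, so we may pass to the limit. Every vector in $\mathcal E$ therefore has at most $J$ sign changes along the negative lags.

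By (4), there is $k_0$ such that $g_{-k}$ alternates in sign and $|g_{-k}|\ge c/k$ for $k\ge k_0$. Consider the first $2J+1$ disjoint pairs of consecutive lags beyond $k_0$. In at least $J+1$ of these pairs, a given vector of $\mathcal E$ has an entry that is zero or has the wrong sign. Hence, on $\mathcal A$,
$$
\|g-\bar g\|^2\ge\frac c{J+1}. \tag{25}
$$

*Step 2: variance.* Suppose $J\ge1$, and let $X=\Phi\Pi_{\mathcal E}\Phi^\top/L$. On $\mathcal A$ we have $0\preceq X\preceq I$. Since $\Phi P\Phi^\top/\gamma\succeq X$,
$$
\Phi S=I-(I+\Phi P\Phi^\top/\gamma)^{-1}\succeq X/2.
$$
As $X$ has rank at most $J$,
$$
\|S\|_F^2\ge\frac{\|\Phi S\|_F^2}L\ge\frac{(\operatorname{tr}X)^2}{4JL}.
$$
The variable $\operatorname{tr}X$ is a nonnegative Gaussian quadratic form. Its mean is at least $\lambda^2NJ/(2L)$, because the window lies in $|k|\le N/2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$.

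So, for large $N$, there is an event of probability at least $1/13$ on which both (25) and
$$
\sigma^2\|S\|_F^2\ge\frac{cJ}{N\log^3N}
$$
hold. The latter bound is trivial for $J=0$. The conditional risk given $e$ is $\|g-\bar g\|^2+\sigma^2\|S\|_F^2$. Minimizing the sum of the two bounds over $J\ge0$ completes the proof. ∎

## References

[1] H. Garnier and L. Wang, eds., *Identification of Continuous-time Models from Sampled Data*. Springer, 2008.

[2] J. Schoukens, R. Pintelon, and H. Van hamme, "Identification of linear dynamic systems using piecewise constant excitations: Use, misuse and alternatives," *Automatica*, vol. 30, pp. 1153–1169, 1994.

[3] R. A. González, C. R. Rojas, and H. Hjalmarsson, "Non-causal regularized least-squares for continuous-time system identification with band-limited input excitations," arXiv:2103.10820, 2021.

[4] C. A. Sims, "Discrete approximations to continuous time distributed lags in econometrics," *Econometrica*, vol. 39, pp. 545–563, 1971.

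[5] L. Blanken and T. Oomen, "Kernel-based identification of non-causal systems with application to inverse model control," *Automatica*, vol. 114, 108830, 2020.

[6] X. Fang, B. Mu, and T. Chen, "Kernel-based regularized continuous-time system identification from sampled data," arXiv:2409.09299, 2024.

[7] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 1227–1248, 2017.

[8] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," in *Advances in Neural Information Processing Systems*, 2017.

[9] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, pp. 469–481, 1980.

[10] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, "Exponential node clustering at singularities for rational approximation, quadrature, and PDEs," *Numer. Math.*, vol. 147, pp. 227–254, 2021.

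[11] A. Herremans, D. Huybrechs, and L. N. Trefethen, "Resolution of singularities by rational functions," *SIAM J. Numer. Anal.*, vol. 61, pp. 2580–2600, 2023.

[12] S. D. Fisher and C. A. Micchelli, "The n-width of sets of analytic functions," *Duke Math. J.*, vol. 47, pp. 789–801, 1980.

[13] P. Biane, "Segal–Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems," *J. Funct. Anal.*, vol. 144, pp. 232–286, 1997.

[14] V. Solo, "State space methods for Granger–Geweke causality measures," arXiv:1501.04663, 2015.

[15] T. A. Driscoll and L. N. Trefethen, *Schwarz–Christoffel Mapping*. Cambridge University Press, 2002.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

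[18] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[19] A. Pinkus, *Totally Positive Matrices*. Cambridge University Press, 2010.
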